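\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage{thm-restate}
\usepackage{hyperref}
\usepackage[hmargin=2.5cm,vmargin=3.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}[theorem]{Question}

\newcommand{\CI}{\textsf{CI}\xspace}
\newcommand{\DT}{\textsf{DT}\xspace}
\newcommand{\FPT}{\textsf{FPT}\xspace}
\newcommand{\ETH}{\textsf{ETH}\xspace}
\newcommand{\DTS}{\textsc{DTS}\xspace}
\newcommand{\DTD}{\textsc{DTD}\xspace}
\newcommand{\DTSO}{\textsc{DTSO}\xspace}
\newcommand{\DTDO}{\textsc{DTDO}\xspace}
\newcommand{\Clique}{\textsc{Clique}\xspace}
\newcommand{\dm}{\delta_{max}}
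\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Fit}{\mathsf{Fit}}

\newcommand{\Pb}[3]{%
\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
#1\par
\textbf{\textsf{Input}}: #2\par
\textbf{\textsf{Question}}: #3
\end{minipage}}
\end{center}}

\begin{document}

\begin{frontmatter}
\title{Learning Small Decision Trees with Nearly Fewest Outliers: An Approximation Scheme and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The problems \textsc{DTSO} and \textsc{DTDO} ask for a decision tree of \textit{size} at most $s$ and of \textit{depth} at most $d$, respectively, that misclassifies at most $t$ examples of a classification instance $E$. Let $\delta_{max}$ be the largest Hamming distance between a positive and a negative example. Gahlawat and Zehavi proved that the problems are W[1]-hard parameterized by $s+\delta_{max}$ and $d+\delta_{max}$, and \textsf{FPT} once $t$ is added to the parameter. We show that $t$ can be dropped from the parameter at an arbitrarily small loss: a tree with at most $1+\varepsilon$ times the optimal number of outliers can be found in time $(2s\delta_{max}/\varepsilon)^{\mathcal{O}(s)}\|E\|^{1+o(1)}$, over arbitrary domains. For depth, the same holds with $s=2^d-1$. In particular, the dependence of the exact algorithm on $t$ falls from exponential to $(t+1)^{\mathcal{O}(s)}$. We also prove two lower bounds. First, both problems are W[1]-hard even if $\delta_{max}\le 3$ and there are only $s=d$ features, and the exponent $\mathcal{O}(s)$ is optimal under \textsf{ETH}. Second, the doubly exponential dependence on the depth is necessary: unless $\mathsf{FPT}=\mathrm{W}[1]$, time $(2\delta_{max})^{\mathcal{O}(2^d/d^2)}\|E\|^{\mathcal{O}(1)}$ is impossible, even for Boolean features and $t=0$.
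\end{abstract}
\end{frontmatter}

\section{Introduction}

A decision tree classifies an example by a sequence of comparisons, each involving a single feature. A tree with few tests is easy to read and cheap to evaluate, so one would like to fit the data with a tree of small \textit{size} or small \textit{depth}. Finding optimal trees is \textsf{NP}-hard~\cite{hyafil,ordyniak}, and a recent line of work uses parameterized complexity to identify the properties of the data that make the task tractable.

The data is a \textit{classification instance} (\CI) $E$, that is, a set of positive and negative examples over a set $F$ of integer-valued features. The problem \DTS (resp., \DTD) asks for a \textit{decision tree} (\DT) of size at most $s$ (resp., depth at most $d$) that is correct on all of $E$. Besides $s$ and $d$, the usual parameters are $|F|$, the largest number $D_{max}$ of values of a feature, and the largest number $\dm$ of features on which a positive and a negative example differ. We write $\|E\|$ for the length of the input. Formal definitions are given in Section~\ref{S:prelim}.

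Real data is noisy, and a small tree will seldom fit it perfectly. Gahlawat and Zehavi~\cite{GZ} therefore studied the problems \DTSO and \DTDO, in which the tree may misclassify up to $t$ examples, called \textit{outliers}. Their algorithms treat $t$ as a parameter. However, if a fixed fraction of the labels is wrong, then $t$ grows linearly with the data. We ask what can be computed in that case, and at what cost in $s$ and $d$.

\medskip
\noindent\textbf{Previous Work.}
Ordyniak and Szeider~\cite{ordyniak} gave \FPT algorithms for \DTS and \DTD with the parameters $s+\dm+D_{max}$ and $d+\dm+D_{max}$. Komusiewicz et al.~\cite{komusiewicz} improved the time for \DTS to $(\dm D_{max}s)^s\|E\|^{\Oh(1)}$, and Eiben et al.~\cite{eiben} removed $D_{max}$ from both parameterizations. Kobourov et al.~\cite{kobourov} showed that \DTS is \FPT in $s+|F|$.

With outliers, Gahlawat and Zehavi~\cite{GZ} proved two main results. First, \DTSO and \DTDO are W[1]-hard in $s$ and $d$, respectively, even if $\dm\le3$. Second, they are \FPT in $s+\dm+t$ and $d+\dm+t$. Their algorithm for \DTSO begins with a search tree that has up to $(\dm+2)^{s+t}$ leaves, and for \DTDO the value $s$ is replaced by $2^d$. They asked whether the two problems are \FPT in $s+|F|$ and $d+|F|$.

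Harviainen, Sommer, and Sorge~\cite{localsearch} strengthened the hardness of \DTSO to $\dm=D_{max}=2$, using repeated examples and an unbounded number of features. They also studied the modification of a given tree, whose shape is thus fixed. For those problems they proved W[1]-hardness in $s+|F|$ with constant $\dm$ and a corresponding \ETH lower bound, building on~\cite{pruning}. They also gave \FPT algorithms in $s+t$ when only the thresholds may change, and in $s+|F|+t$ when the features may change as well.

Parameterized approximation schemes for the number of errors are known for covering and satisfiability problems. Skowron and Faliszewski~\cite{skowron} gave one for the number of elements left uncovered by $k$ sets, when the elements have bounded frequency. Kar, Saha, and Sahu~\cite{kar} gave one for the number of Boolean constraints of bounded arity that are violated by an assignment of weight at most $k$. We know of no such scheme for decision trees.

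\medskip
\noindent\textbf{Our Contribution.}
We strengthen both results of~\cite{GZ}. We begin with the hardness result, which we show to survive when the number of features is as small as the tree. Hence the question of~\cite{GZ} has a negative answer for both problems, unless $\mathsf{FPT}=\mathrm{W}[1]$. The closest earlier result is the one for trees of a fixed shape~\cite{localsearch}. Our reduction handles all trees of the given depth, whatever their shape and size.

\begin{restatable}{theorem}{WHard}\label{th:hard}
\DTSO and \DTDO are $\mathrm{W}[1]$-hard parameterized by $s+|F|$ and $d+|F|$, respectively, even if $\dm\le3$, all examples are distinct, and $|F|=s$ (resp., $|F|=d$). Unless \ETH fails, such instances cannot be solved in time $g(|F|)\cdot\|E\|^{o(|F|)}$ for any computable function $g$.
\end{restatable}

Our main result is that all of these hardness results for bounded $\dm$ concern only the exact number of outliers. Let $\opt_{s,d}(E)$ be the least number of outliers of a \DT of size at most $s$ and depth at most $d$. To bound only the size, take $d=s$; to bound only the depth, take $s=2^d-1$.

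\begin{restatable}{theorem}{Scheme}\label{th:scheme}
There is a deterministic algorithm that, given a \CI $E$, integers $s,d\ge1$, and $\eps\in(0,1]$, computes a \DT of size at most $s$ and depth at most $d$ with at most $(1+\eps)\cdot\opt_{s,d}(E)$ outliers in time
\[
(2s\dm/\eps)^{\Oh(s)}\cdot\|E\|^{1+o(1)}.
\]
\end{restatable}

The bounds on the size and the depth are respected exactly, and neither the number of outliers nor $D_{max}$ is a parameter. The choice $\eps=1/(t+1)$ recovers the \FPT result of~\cite{GZ}, with $t$ moved from the exponent to the base.

\begin{restatable}{corollary}{Exact}\label{cor:exact}
\DTSO can be solved in time $(2s\dm(t+1))^{\Oh(s)}\cdot\|E\|^{1+o(1)}$, and \DTDO in time $(2^d\dm(t+1))^{\Oh(2^d)}\cdot\|E\|^{1+o(1)}$.
\end{restatable}

We may assume that $t\le|E|$. So, by Theorem~\ref{th:hard}, neither the exponent of $t+1$ for \DTSO nor the exponent of $1/\eps$ can be lowered to $o(s)$ under \ETH. This holds even for $\dm\le3$, and even if an arbitrary computable factor $g(s)$ is allowed.

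For depth, our running time is doubly exponential in $d$. One may suspect that this is merely the price of passing through $s=2^d-1$, since trying every test at the root and recursing solves \DTDO in time $\|E\|^{\Oh(d)}$. Our last result shows that the double exponential is inherent, already without outliers.

\begin{restatable}{theorem}{Depth}\label{th:depth}
Unless $\mathsf{FPT}=\mathrm{W}[1]$, \DTD cannot be solved in time $(2\dm)^{\Oh(2^d/d^2)}\cdot\|E\|^{\Oh(1)}$, even if $D_{max}=2$.
\end{restatable}

For $t=0$, Corollary~\ref{cor:exact} gives the factor $(2\dm)^{\Oh(d2^d)}$. Thus the exponent is determined up to a factor of $\Oh(d^3)$. Theorem~\ref{th:depth} also applies to approximating the number of outliers within any factor, as such an algorithm decides whether the optimum is zero.

\section{Preliminaries}\label{S:prelim}

We write $[m]=\{1,\ldots,m\}$. Logarithms are to base $2$, and graphs are simple.

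\medskip
\noindent\textbf{Classification Problems.}
An \textit{example} over a finite set $F$ of \textit{features} is a map $e\colon F\to\mathbb{Z}$. A \CI $E$ consists of two disjoint finite sets $E^+$ and $E^-$ of examples over $F$, called \textit{positive} and \textit{negative}. We assume that both are non-empty, since otherwise a single leaf is optimal. Let $\delta(e,e')=\{f\in F\mid e(f)\ne e'(f)\}$, and let $\dm\geq 1$ be the maximum of $|\delta(e,e')|$ over $e\in E^+$ and $e'\in E^-$. The instance is given as a table of values, whose encoding length is $\|E\|$.

\medskip
\noindent\textbf{Decision Trees with Outliers.}
A \DT $T$ is a rooted tree in which every leaf is labeled positive or negative. Every other node $v$ is a \textit{test node}: it has a left child, a right child, a feature $f(v)$, and an integer threshold $\lambda(v)$. An example $e$ starts at the root. At a test node $v$, it moves to the left child if $e(f(v))\le\lambda(v)$, and to the right child otherwise. It is an \textit{outlier} if its label differs from that of the leaf it reaches. The set of outliers is $O(T,E)$, and $T$ \textit{classifies} $E$ if this set is empty. The \textit{size} of $T$ counts its test nodes, and the \textit{depth} counts the test nodes on a longest root-to-leaf path.

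\Pb{\DTSO (resp., \DTDO)}{A \CI $E$ and non-negative integers $s$ (resp., $d$) and $t$.}{Does some \DT $T$ of size at most $s$ (resp., depth at most $d$) satisfy $|O(T,E)|\le t$?}

The problems \DTS and \DTD are the special cases with $t=0$.

\medskip
\noindent\textbf{Parameterized Complexity.}
A problem is \FPT in a parameter $k$ if an instance $I$ can be solved in time $g(k)|I|^{\Oh(1)}$ for a computable function $g$. See~\cite{book} for the class W[1] and the Exponential Time Hypothesis (\ETH). Both of our lower bounds start from \Clique, which asks whether an $n$-vertex graph $G$ has $k$ pairwise adjacent vertices.

\begin{proposition}[\cite{downey,chen}]\label{P:clique}
\Clique is $\mathrm{W}[1]$-hard parameterized by $k$. Unless \ETH fails, it cannot be solved in time $g(k)n^{o(k)}$ for any computable function $g$.
\end{proposition}

\section{Hardness for \DTSO and \DTDO with Few Features}\label{S:hard}

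In this section we prove Theorem~\ref{th:hard}. With few features, the vertices of a clique have to be selected by the thresholds. We force the positive region of the tree to be a box, and we arrange that the number of outliers of a box is a prescribed function of its corner. Encoding \Clique in a box by means of points with few non-zero coordinates goes back to Giannopoulos et al.~\cite{giannopoulos}, and thresholds are used to select vertices in~\cite{pruning,localsearch}.

\subsection{Construction.}
Let $(G,k)$ be an instance of \Clique with $V(G)=[n]$ and $k\ge2$. Put $K=k+1$ and $M=kn$. For $a,b\in\{0,\ldots,M\}$, let $h(a,b)=0$ if $a$ and $b$ are adjacent vertices of $G$, and $h(a,b)=1$ otherwise. For $x\in\{0,\ldots,M\}^K$, define
\[
\Phi(x)=\Big(\sum_{i\in[K]}x_i-M\Big)^2+\sum_{1\le i<j\le k}h(x_i,x_j).
\]
For $a,b\in[M]$ and $1\le i<j\le K$, let $p(a)=2(M-a)+1$ and
\[
w_{ij}(a,b)=
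\begin{cases}
2+h(a,b)-h(a-1,b)-h(a,b-1)+h(a-1,b-1)&\text{if }j\le k,\\
2&\text{if }j=K.
\end{cases}
\]
Note that $0\le w_{ij}(a,b)\le4$. These numbers are the mixed differences of $\Phi$, and the square in $\Phi$ serves to make them non-negative. This is why no positive example will need two non-zero values.

Let $F=[K]$ and $B=2M+4$. The \CI $E$ has three kinds of examples, and every value that is not specified is $0$.
\begin{enumerate}
\item \textit{Axis examples} (positive). For all $i\in[K]$, $a\in[M]$, and $r\in[p(a)]$, we add the example with $e(i)=(a-1)B+4+r$. There are $N=KM^2$ of them, and we number them $e_1,\ldots,e_N$.
\item \textit{Pair examples} (negative). For all $i<j$, $a,b\in[M]$, and $r\in[w_{ij}(a,b)]$, we add the example with $e(i)=(a-1)B+r$ and $e(j)=(b-1)B+r$.
\item \textit{Guards} (negative). For all $m\in[N]$ and $j\in[K]$, we add the example $g_{m,j}$ obtained from $e_m$ by raising the value of feature $j$ to $MB+m$.
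\end{enumerate}
Finally, let $s=d=K$ and $t=N-\Phi(0)=kM^2-\binom k2$.

\subsection{Some Observations.}

\begin{observation}\label{O:basic}
The examples of $E$ are distinct, and $\dm\le3$.
\end{observation}
\begin{proof}
An axis example has exactly one non-zero value, and a pair example has exactly two. These values are at most $MB$ and determine the indices of the example. A guard has exactly one value above $MB$, which determines $m$ and $j$. Every positive example has one non-zero value and every negative example has at most two, so $\dm\le3$.
\end{proof}

\begin{observation}\label{O:phi}
The function $\Phi$ is non-negative, and it attains the value $0$ iff $G$ has a clique of size $k$.
\end{observation}
\begin{proof}
All terms of $\Phi$ are non-negative. If $\Phi(x)=0$, then $x_1,\ldots,x_k$ are pairwise adjacent vertices. Conversely, for a clique $x_1,\ldots,x_k$, take $x_K=M-\sum_{i\le k}x_i\ge0$.
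\end{proof}

For $x\in\{0,\ldots,M\}^K$, let $Q(x)=\{e\in E\mid e(i)\le Bx_i\text{ for all }i\in[K]\}$. For $Q\subseteq E$, let $\mathrm{err}(Q)=|E^+\setminus Q|+|E^-\cap Q|$. This is the number of outliers of a tree that labels exactly $Q$ as positive.

\begin{lemma}\label{L:count}
For every $x\in\{0,\ldots,M\}^K$, we have $\mathrm{err}(Q(x))=t+\Phi(x)$.
\end{lemma}
\begin{proof}
The set $Q(x)$ contains no guard. It contains an axis example iff $a\le x_i$, and a pair example iff $a\le x_i$ and $b\le x_j$. We have $\sum_{a\in[x_i]}p(a)=2Mx_i-x_i^2$. Since $h(a,0)=h(0,b)=1$, the sum of $w_{ij}(a,b)$ over $a\in[x_i]$ and $b\in[x_j]$ telescopes to $2x_ix_j+h(x_i,x_j)-1$ if $j\le k$. It equals $2x_ix_j$ if $j=K$. Hence
\[
\mathrm{err}(Q(x))=N+\sum_{i}(x_i^2-2Mx_i)+2\sum_{i<j}x_ix_j+\sum_{i<j\le k}\big(h(x_i,x_j)-1\big),
\]
which is $N+\Phi(x)-\Phi(0)$.
\end{proof}

\subsection{W[1]-hardness proof.}
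The next lemma shows that no tree of depth $K$ does better than the boxes $Q(x)$.

\begin{lemma}\label{L:box}
For every \DT $T$ of depth at most $K$, there is $x\in\{0,\ldots,M\}^K$ with $|O(T,E)|\ge t+\Phi(x)$.
\end{lemma}
\begin{proof}
Call a leaf \textit{open} if, for some feature $j$, the path to the leaf never turns left at a test of $j$. If $e_m$ reaches such a leaf, then so does $g_{m,j}$. An open leaf therefore receives at least as many negative as positive examples. So we may label all open leaves negative without increasing the number of outliers.

The path to a leaf that is not open turns left at a test of each of the $K$ features. As the depth is at most $K$, it contains no other test. Thus only the leftmost leaf can fail to be open. Let $Q$ be the set of examples that the tree now labels positive. If $Q=\emptyset$, then $\mathrm{err}(Q)=N=t+\Phi(0)$. Otherwise, $Q=\{e\in E\mid e(i)\le\lambda_i\text{ for all }i\}$ for some $\lambda_1,\ldots,\lambda_K\ge0$.

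Let $x_i$ be the number of $a\in[M]$ with $(a-1)B+4\le\lambda_i$. An axis example in $Q$ has $a\le x_i$, and so lies in $Q(x)$. A negative example in $Q(x)$ is a pair example with $a\le x_i$, $b\le x_j$, and $r\le4$, and so lies in $Q$. Hence $\mathrm{err}(Q)\ge\mathrm{err}(Q(x))$, and Lemma~\ref{L:count} applies.
\end{proof}

\WHard*
\begin{proof}
Suppose that $\Phi(x)=0$. Take a path of $K$ test nodes in which the $i$th node tests feature $i$ with threshold $Bx_i$. Let every right child be a negative leaf and the last left child a positive leaf. This tree has size and depth $K$, and it has $t$ outliers by Lemma~\ref{L:count}.

Conversely, a tree of size at most $K$ has depth at most $K$. By Lemma~\ref{L:box}, a solution to $(E,s,t)$ or to $(E,d,t)$ thus yields some $x$ with $\Phi(x)=0$. By Observation~\ref{O:phi}, both instances are equivalent to $(G,k)$. The construction takes polynomial time, and $|F|=s=d=k+1$. The theorem follows from Observation~\ref{O:basic} and Proposition~\ref{P:clique}.
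\end{proof}

\section{An \FPT Approximation Scheme for \DTSO and \DTDO}\label{S:scheme}

In this section we prove Theorem~\ref{th:scheme}. We guess the shape of the tree and a rounded number of outliers for each leaf, and then we discover the features one at a time.

Several ingredients come from earlier work. Trees in which some features are still unknown, together with small sets of candidates for those features, are used by Eiben et al.~\cite{eiben}. Binary search for thresholds appears in~\cite{ordyniak,kobourov}, and Harviainen et al.~\cite{localsearch} combine it with guessing the distribution of the errors. Branching on objects that are responsible for many errors underlies the schemes of~\cite{skowron,kar}.

The difficulty in our setting is that the errors of a partial tree depend on its thresholds, which we can neither enumerate nor fix in advance. We overcome it with \textit{obstructions}: small families of examples that exhibit a surplus of errors for all thresholds simultaneously.

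\subsection{Templates and Obstructions.}
A \textit{template} $P$ is an ordered binary tree with at most $s$ test nodes and depth at most $d$, without features or thresholds. Every test node has two children, one of which is its \textit{default child}. Every leaf $\ell$ has a label and an integer \textit{budget} $b_\ell\ge0$. An example is \textit{wrong for} $\ell$ if its label differs from that of $\ell$.

A \textit{partial assignment} $\varphi$ gives features to some of the test nodes, which are then called \textit{active}. Given also thresholds $\lambda$ for the active nodes, we route examples as follows. At an active node $v$, an example $e$ moves left iff $e(\varphi(v))\le\lambda(v)$. At an inactive node, it moves to the default child. Replacing each inactive node by the subtree of its default child gives a \DT with the same routing, of size at most $s$ and depth at most $d$.

Fix $P$ and $\varphi$, and let $v$ be a node and $X\subseteq E$. In the next two definitions, examples are routed starting from $v$.
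\begin{itemize}
\item Thresholds $\lambda$ \textit{fit} $(v,X)$ if every leaf $\ell$ in the subtree of $v$ receives at most $b_\ell$ examples of $X$ that are wrong for it.
\item An \textit{obstruction} for $(v,X)$ is a family $(W_\ell)_{\ell\in\Lambda}$, where $\Lambda$ is a set of leaves in the subtree of $v$, with two properties. First, each $W_\ell$ consists of exactly $b_\ell+1$ examples of $X$ that are wrong for $\ell$. Second, for every choice of thresholds there is $\ell\in\Lambda$ such that all of $W_\ell$ is routed to $\ell$.
\end{itemize}

\begin{lemma}\label{L:fit}
Given $P$, $\varphi$, $v$, and $X$, we can compute either thresholds that fit $(v,X)$ or an obstruction for $(v,X)$ in time $2^{\Oh(s)}\|E\|^{1+o(1)}$.
\end{lemma}
\begin{proof}
We describe a recursive procedure $\Fit(v,X)$. A call \textit{succeeds} if it returns thresholds and \textit{fails} if it returns an obstruction. Thresholds that we do not specify are arbitrary.

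If $X=\emptyset$, the call succeeds. If $v$ is a leaf, the call returns $b_v+1$ examples of $X$ that are wrong for $v$ when that many exist, and succeeds otherwise. If $v$ is inactive, the call returns the result for the default child of $v$ and $X$.

Now let $v$ be active, with left child $l$, right child $r$, and feature $f=\varphi(v)$. Let $a_1<\dots<a_m$ be the values of $f$ on $X$, and let $a_0=a_1-1$. For $0\le i\le m$, put $L_i=\{e\in X\mid e(f)\le a_i\}$ and $R_i=X\setminus L_i$. We run a binary search on the child with fewer leaves, which we call the \textit{light} child (ties are broken arbitrarily).
\begin{enumerate}
\item $l$ is light. If $\Fit(l,L_m)$ succeeds, then we succeed with $\lambda(v)=a_m$. Otherwise, as $L_0=\emptyset$, binary search finds $i$ such that $\Fit(l,L_i)$ succeeds and $\Fit(l,L_{i+1})$ fails. If $\Fit(r,R_i)$ succeeds, then we combine the two successful results with $\lambda(v)=a_i$.
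\item $r$ is light. If $\Fit(r,R_0)$ succeeds, then we succeed with $\lambda(v)=a_0$. Otherwise, as $R_m=\emptyset$, binary search finds $i$ such that $\Fit(r,R_i)$ fails and $\Fit(r,R_{i+1})$ succeeds. If $\Fit(l,L_{i+1})$ succeeds, then we combine the two successful results with $\lambda(v)=a_{i+1}$.
\end{enumerate}
If we have not succeeded, then in both cases we hold obstructions for $(l,L_{i+1})$ and $(r,R_i)$. They are indexed by disjoint sets of leaves, and we return their union. To see that it is an obstruction for $(v,X)$, consider any thresholds $\lambda$. If $\lambda(v)\ge a_{i+1}$, then all of $L_{i+1}$ moves to $l$, and the first obstruction provides the required leaf. Otherwise, all of $R_i$ moves to $r$, and the second one does.

Each call makes at most $\beta=\lceil\log|E|\rceil+2$ calls on the light child and at most one on the other child. A downward path passes to a light child at most $\log(s+1)$ times, since each such step at least halves the number of leaves. Thus there are at most $(2s+1)\beta^{\log(s+1)}$ calls in total, and
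\[
\beta^{\log(s+1)}\le2^{\log^2(s+1)+\log^2\beta}\le2^{\Oh(s)}\|E\|^{o(1)}.
\]
Apart from the recursion, a call takes time $s^{\Oh(1)}\|E\|^{1+o(1)}$.
\end{proof}

\subsection{Finding a Missing Feature.}
Fix a positive \textit{reference example} $e_0$. Comparing through any negative example, we see that $|\delta(e,e_0)|\le2\dm$ for every $e\in E$.

Let $q\ge1$ be an integer, and let $T$ be a \DT with $t_\ell$ outliers at each leaf $\ell$. We say that $(P,\varphi)$ is \textit{$q$-compatible} with $T$ if the following hold.
\begin{enumerate}
\item $P$ and $T$ have the same underlying tree and the same leaf labels.
\item The default child of each test node $v$ is the left child iff $e_0(f(v))\le\lambda(v)$ in $T$. (It does not matter whether $e_0$ reaches $v$.)
\item $\varphi(v)=f(v)$ for every active node $v$.
\item $b_\ell+1\ge t_\ell+q$ for every leaf $\ell$.
\end{enumerate}
Given an obstruction $(W_\ell)_{\ell\in\Lambda}$, call a feature $f$ \textit{frequent} if, for some $\ell\in\Lambda$, at least $q/s$ examples $e\in W_\ell$ satisfy $f\in\delta(e,e_0)$.

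\begin{lemma}\label{L:frequent}
Let $(W_\ell)_{\ell\in\Lambda}$ be an obstruction for the root of $P$ and $E$.
\begin{enumerate}
\item[(a)] There are at most $2\dm s\sum_\ell(b_\ell+1)/q$ frequent features.
\item[(b)] If $(P,\varphi)$ is $q$-compatible with $T$, then there is an inactive test node whose feature in $T$ is frequent.
\end{enumerate}
\end{lemma}
\begin{proof}
There are at most $2\dm(b_\ell+1)$ pairs $(e,f)$ with $e\in W_\ell$ and $f\in\delta(e,e_0)$. Dividing by $q/s$ and summing over $\ell$ proves (a).

For (b), give the active nodes their thresholds from $T$. For some $\ell\in\Lambda$, the template then routes all $b_\ell+1$ examples of $W_\ell$ to $\ell$. They are wrong for $\ell$, so at most $t_\ell$ of them reach $\ell$ in $T$. Hence at least $q$ of them leave the root-to-$\ell$ path when they are routed by $T$.

Suppose that such an example $e$ leaves the path at $v$. The node $v$ is inactive, because an active node applies the same test in both routings. As the template routes $e$ to $\ell$, the path continues from $v$ to its default child. Thus the test of $T$ at $v$ has different outcomes on $e$ and $e_0$, and so $f(v)\in\delta(e,e_0)$. There are at most $s$ test nodes, so the same node $v$ occurs for at least $q/s$ examples of $W_\ell$.
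\end{proof}

\subsection{The Algorithm.}
We first solve the problem for a given target $t$.

\begin{lemma}\label{L:gap}
There is an algorithm that, given $E$, $s$, $d$, $\eps$, and an integer $0\le t\le|E|$, runs in time $(2s\dm/\eps)^{\Oh(s)}\|E\|^{1+o(1)}$ and does one of the following. It returns a \DT of size at most $s$ and depth at most $d$ with at most $(1+\eps)t$ outliers, or it correctly reports that $\opt_{s,d}(E)>t$.
\end{lemma}
\begin{proof}
Let
\[
q=\Big\lfloor\frac{\eps t}{2(s+1)}\Big\rfloor+1\qquad\text{and}\qquad C=\frac{4(s+1)}{\eps}.
\]
Call a template \textit{admissible} if its budgets have the form $b_\ell=qc_\ell-1$ for positive integers $c_\ell$, with $\sum_\ell c_\ell\le C$ and $\sum_\ell b_\ell\le(1+\eps)t$.

For every admissible template, we run the following search, starting with no active nodes. Apply Lemma~\ref{L:fit} to the root and $E$. If we obtain thresholds, we return the corresponding \DT. If we obtain an obstruction, we branch over all pairs of an inactive test node $v$ and a frequent feature $f$, and continue with $\varphi(v)=f$. If no search returns a tree, we report that $\opt_{s,d}(E)>t$.

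\smallskip
\noindent\textit{Correctness.} A returned tree has at most $\sum_\ell b_\ell\le(1+\eps)t$ outliers. Suppose now that some \DT $T$ of size at most $s$ and depth at most $d$ has $\sum_\ell t_\ell\le t$. Let $P$ have the underlying tree and the leaf labels of $T$, the default children determined by $e_0$, and $c_\ell=\lceil t_\ell/q\rceil+1$. Then
\[
t_\ell+q-1\le b_\ell\le t_\ell+2(q-1).
\]
There are at most $s+1$ leaves, so $\sum_\ell b_\ell\le t+2(s+1)(q-1)\le(1+\eps)t$. Also, $t/q<2(s+1)/\eps$, and so $\sum_\ell c_\ell\le t/q+2(s+1)\le C$. Hence $P$ is admissible, and with the empty assignment it is $q$-compatible with $T$.

By Lemma~\ref{L:frequent}(b), whenever a $q$-compatible pair yields an obstruction, one of the branches is $q$-compatible and has one more active node. This can happen at most $s$ times in a row. Thus a tree is returned.

\smallskip
\noindent\textit{Running time.} There are $2^{\Oh(s)}$ choices of the underlying tree, the labels, and the default children, and at most $C^{s+1}$ choices of the budgets. By Lemma~\ref{L:frequent}(a), an obstruction has at most $2\dm sC$ frequent features. Each search tree therefore has depth at most $s$ and at most $2\dm s^2C$ branches at each node. In total, Lemma~\ref{L:fit} is applied $(2s\dm/\eps)^{\Oh(s)}$ times. The frequent features are found by counting, within the time bound of that lemma.
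\end{proof}

\Scheme*
\begin{proof}
The algorithm of Lemma~\ref{L:gap} returns a tree for $t=|E|$. If it returns one for $t=0$, that tree is optimal. Otherwise, binary search finds, with $\Oh(\log|E|)$ runs, a value $t$ such that a tree is returned for $t$ but not for $t-1$. Then $\opt_{s,d}(E)\ge t$, and the tree returned for $t$ has at most $(1+\eps)\cdot\opt_{s,d}(E)$ outliers.
\end{proof}

\Exact*
\begin{proof}
The cases $s=0$, $d=0$, and $t>|E|$ are trivial. Otherwise, apply Lemma~\ref{L:gap} with $\eps=1/(t+1)$, taking $d=s$ for \DTSO and $s=2^d-1$ for \DTDO. Since $(1+\eps)t<t+1$, a returned tree has at most $t$ outliers.
\end{proof}

\section{A Doubly Exponential Lower Bound for \DTD}\label{S:depth}

In this section we prove Theorem~\ref{th:depth}. We reduce \Clique on $n$ vertices to an instance of \DTD of polynomial size with $d=\log\log n+\Oh(k^2)$ and very small $\dm$. The tree must therefore face choices among about $n$ features, although its depth is only about $\log\log n$. We obtain such choices from a gadget in which each additional level of depth squares the number of options.

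All features in this section take values in $\{0,1\}$, and we identify an example with the set of features on which it is $1$. We may assume that every threshold is $0$ and that no feature is tested twice on a root-to-leaf path, since any other test has a fixed outcome and can be bypassed.

\subsection{A Squaring Gadget.}
Fix $L\ge1$. We define disjoint sets $\Sigma_0,\ldots,\Sigma_L$ of \textit{symbols}, each of which has \textit{type} $0$ or $1$. The set $\Sigma_0$ has two symbols of each type. The set $\Sigma_{j+1}$ consists of all ordered pairs $(a,b)$ of symbols of $\Sigma_j$ that have different types, and the type of $(a,b)$ is that of $b$. By induction, $\Sigma_j$ has $2^{2^j}$ symbols of each type. The elements of $\Sigma=\Sigma_0\cup\dots\cup\Sigma_{L-1}$ are the \textit{gadget features}.

A \textit{noise pattern} is a tuple $X=(X_0,\ldots,X_{L-1})$ with $X_j\subseteq\Sigma_j$ and $|X_j|\le L+1-j$. For a noise pattern $X$ and a bit $y$, let $\tau_0(X,y)$ consist of the two symbols of $\Sigma_0$ of type $y$, and let
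\[
\tau_{j+1}(X,y)=\{(a,b)\in\Sigma_{j+1}\mid a\in X_j,\ b\in\tau_j(X,y)\}\qquad(0\le j<L).
\]
All symbols in $\tau_j(X,y)$ have type $y$. Moreover, $\tau_j(X,y)$ is empty unless $X_0,\ldots,X_{j-1}$ are all non-empty. Finally, put
\[
H_y(X)=\bigcup_{j=0}^{L-1}\big(X_j\cup\tau_j(X,y)\big)\subseteq\Sigma.
\]

\begin{observation}\label{O:size}
There are at most $2^{9\cdot2^L}$ noise patterns. For every $X$ and $y$, we have $|H_y(X)|+|\tau_L(X,y)|\le L(L+1)+4(L+1)^L$.
\end{observation}
\begin{proof}
Since $|\Sigma_j|+1\le2^{3\cdot2^j}$, there are at most $2^{3\cdot2^j(L+1-j)}$ choices for $X_j$. The first bound follows from
\[
\sum_{j=0}^{L-1}2^j(L+1-j)=2^L\sum_{i=1}^L(i+1)2^{-i}\le3\cdot2^L.
\]
The second follows from $|X_j|\le L+1$ and $|\tau_j(X,y)|\le2(L+1)^j$.
\end{proof}

The first property of the gadget is that $y$ can be read from $H_y(X)$ with few tests, once we know a single symbol that is missing from some $\tau_j(X,y)$.

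\begin{lemma}\label{L:key}
For every $0\le j\le L$ and $\omega\in\Sigma_j$, there is a \DT $T_\omega$ of depth $j$ over $\Sigma$ with the following property. Whenever $\omega\notin\tau_j(X,y)$, the set $H_y(X)$ reaches a positive leaf if $y=0$ and a negative leaf if $y=1$.
\end{lemma}
\begin{proof}
We use induction on $j$. For $j=0$, the assumption says that $y$ is not the type of $\omega$, so a single leaf suffices. For $j\geq 1$, let $\omega=(a,b)$. The tree $T_\omega$ tests $a$, and continues with $T_a$ on the value $0$ and with $T_b$ on the value $1$.

Suppose that $\omega\notin\tau_j(X,y)$. If $a\notin H_y(X)$, then $a\notin\tau_{j-1}(X,y)$, and $T_a$ is correct. If $a\in H_y(X)$, we show that $b\notin\tau_{j-1}(X,y)$, so that $T_b$ is correct. Otherwise, $b$ has type $y$, and so $a$ has type $1-y$ and is not in $\tau_{j-1}(X,y)$. Then $a\in X_{j-1}$, and hence $\omega\in\tau_j(X,y)$, a contradiction.
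\end{proof}

The second property is that, without such knowledge, an adversary can hide $y$ from $L+1$ tests.

\begin{lemma}\label{L:adversary}
There is a deterministic strategy for answering, one at a time, queries to distinct gadget features, such that after any $m$ queries there is a noise pattern $X$ with the following properties.
\begin{enumerate}
\item[(a)] All answers agree with $H_0(X)$.
\item[(b)] If $m\le L+1$, then all answers also agree with $H_1(X)$.
\item[(c)] If $m<L$, then $\tau_L(X,1)=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with all sets $X_j$ empty. Suppose that one of the first $L+1$ queries is $a\in\Sigma_j$. If $|X_j|<L+1-j$, add $a$ to $X_j$ and answer $1$; otherwise, answer $0$. After $L+1$ queries, $X$ is no longer changed, and all further queries are answered according to $H_0(X)$.

Let $X$ be the pattern after $m$ queries. For (a) and (b), it suffices to show that each of the first $L+1$ answers agrees with both $H_0(X)$ and $H_1(X)$. This is clear for an answer $1$. Suppose that $a\in\Sigma_j$ was answered $0$, so that $a\notin X_j$. At least $L+2-j$ of the first $L+1$ queries lie in $\Sigma_j$. Hence $j\ge1$, and at most $j-1$ of these queries lie outside $\Sigma_j$. So one of $X_0,\ldots,X_{j-1}$ is empty. It follows that $\tau_j(X,y)=\emptyset$, and thus $a\notin H_y(X)$, for both values of $y$.

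For (c), note that fewer than $L$ queries leave one of $X_0,\ldots,X_{L-1}$ empty.
\end{proof}

\subsection{Construction.}
Let $(G,k)$ be an instance of \Clique with $n$ vertices, at least one edge, and $k\ge2$. Put $K=k+\binom k2$. We form disjoint \textit{groups} $Z_1,\ldots,Z_K$, and we give each of their elements $z$ a set $\mathrm{req}(z)$ of elements of earlier groups.

For $i\in[k]$, let $Z_i=\{(i,v)\mid v\in V(G)\}$, with $\mathrm{req}(z)=\emptyset$ for its elements. The remaining groups correspond to the pairs $1\le i<j\le k$. The group of such a pair has an element $(i,j,v,w)$ for every ordered pair $(v,w)$ of adjacent vertices, and $\mathrm{req}(i,j,v,w)=\{(i,v),(j,w)\}$. Every group has between $2$ and $n^2$ elements.

A sequence $z_1\in Z_1,\ldots,z_i\in Z_i$ is \textit{valid} if $\mathrm{req}(z_j)\subseteq\{z_1,\ldots,z_{j-1}\}$ for all $j\le i$. By construction, $G$ has a clique of size $k$ iff there is a valid sequence of length $K$.

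Let $L\ge1$ be least such that $2^{2^L}\ge n^2$. Then $2^{2^L}\le n^4$. Give every element $z$ of every group a symbol $\sigma(z)\in\Sigma_L$ of type $1$, with distinct symbols within each group. The features of our \CI $E$ are:
\begin{itemize}
\item the gadget features $\Sigma$ and the elements of $Z_1,\ldots,Z_K$;
\item for every $i\in[K]$, a feature $u_i$ and a set $P_i$ of $2(K-i)$ \textit{padding features}.
\end{itemize}
For every noise pattern $X$, every $i\in[K]$, and every $Y\subseteq Z_i$ with $|Y|\le1$, we add the following \textit{examples of index $i$}.
\begin{enumerate}
\item The positive example $e(i,X,Y)=H_0(X)\cup\{u_i\}\cup Y$.
\item Its negative \textit{twin} $H_1(X)\cup\{u_i\}\cup Y\cup\{z\in Z_i\mid\sigma(z)\in\tau_L(X,1)\}$.
\item For every $p\in P_i$, the negative \textit{padded example} $e(i,X,Y)\cup\{p\}$.
\end{enumerate}
For every noise pattern $X$, we also add the following negative examples.
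\begin{enumerate}
\setcounter{enumi}{3}
\item The \textit{blank example} $H_0(X)$.
\item The \textit{link examples} $H_0(X)\cup\{z,z',p\}$, for every group element $z$, every $z'\in\mathrm{req}(z)$, and every $p\in P_j$, where $Z_j$ is the group of $z'$.
\end{enumerate}
An example that is listed several times with the same label is kept once. Finally, let $d=L+2K$.

\begin{observation}\label{O:instance}
No set is both a positive and a negative example. The instance can be built in polynomial time, and $\log(2\dm)\le\gamma L\log(L+1)$ for an absolute constant $\gamma$.
\end{observation}
\begin{proof}
Padded and link examples contain a padding feature, and blank examples contain no $u_i$. So a positive example $e(i,X,Y)$ could only coincide with a twin of index $i$, say with noise pattern $X'$. In that case $H_0(X)=H_1(X')$. Pick $z\in Z_i\setminus Y$. The twin does not contain $z$, so $\sigma(z)\notin\tau_L(X',1)$. Also $\sigma(z)\notin\tau_L(X,0)$, since $\sigma(z)$ has type $1$. By Lemma~\ref{L:key}, $T_{\sigma(z)}$ separates $H_0(X)$ from $H_1(X')$, a contradiction.

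By Observation~\ref{O:size}, there are at most $n^{36}$ noise patterns, and every example has at most $L(L+1)+4(L+1)^L+3$ elements. The other two statements follow.
\end{proof}

\subsection{Lower bound proof.}

\begin{lemma}\label{L:forward}
If there is a valid sequence $z_1,\ldots,z_K$, then $(E,d)$ is a Yes-instance of \DTD.
\end{lemma}
\begin{proof}
The tree tests $z_1,u_1,z_2,u_2,\ldots,z_K,u_K$ in this order, for as long as the values are $0$. If all of them are $0$, it ends in a negative leaf. This is correct because every positive example contains some $u_i$. It remains to describe what happens after the first value $1$. Recall that $\sigma(z)\notin\tau_L(X,0)$ for all $z$ and $X$.

\smallskip
\noindent\textit{The first value $1$ is at $u_i$.} The examples that arrive here have index $i$ and do not contain $z_i$. We test the features of $P_i$ one after another, and end in a negative leaf as soon as one of them has value $1$. This handles the padded examples. Only positive examples and twins remain, and each of these twins satisfies $\sigma(z_i)\notin\tau_L(X,1)$. By Lemma~\ref{L:key}, $T_{\sigma(z_i)}$ classifies them. The depth is $2i+|P_i|+L=d$.

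\smallskip
\noindent\textit{The first value $1$ is at $z_i$.} The examples that arrive here have index $i$ or are link examples. A link example with $z=z_i$ does not arrive, because its element $z'$ is one of $z_1,\ldots,z_{i-1}$. A link example with $z'=z_i$ contains a feature of $P_i$. So after testing $P_i$ as above, only positive examples and twins of index $i$ remain, all of which contain $z_i$.

We now test an arbitrary $z^*\in Z_i\setminus\{z_i\}$. On the value $1$ we end in a negative leaf, as a positive example has at most one element of $Z_i$. On the value $0$ we continue with $T_{\sigma(z^*)}$, which is correct as before. The depth is $(2i-1)+|P_i|+1+L=d$.
\end{proof}

For the converse, we show that the depth bound leaves no spare test, so that the order used above is forced.

\begin{lemma}\label{L:backward}
If $(E,d)$ is a Yes-instance of \DTD, then there is a valid sequence of length $K$.
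\end{lemma}
\begin{proof}
Let $T$ be a \DT of depth at most $d$ that classifies $E$. For a set $S$ of features outside $\Sigma$, define a root-to-leaf path $\pi(S)$ as follows. Tests of gadget features are answered by the strategy of Lemma~\ref{L:adversary}, and a test of any other feature $f$ is answered $1$ iff $f\in S$. As the strategy is deterministic, $\pi(S)$ and $\pi(S')$ coincide up to and including the first node that tests a feature in the symmetric difference of $S$ and $S'$.

For $i\in[K]$, let $F_i=\Sigma\cup P_i\cup Z_i\cup\{u_i\}$.

\begin{claim}\label{C:tight}
Let $i\in[K]$ and $Y\subseteq Z_i$ with $|Y|\le1$. The path $\pi(\{u_i\}\cup Y)$ is followed by a positive example $e(i,X,Y)$, and it tests at least $d-2(i-1)$ features of $F_i$. If equality holds, then it tests exactly one feature of $\{u_i\}\cup Y$ and exactly one feature of $Z_i\setminus Y$.
\end{claim}
\begin{proof}
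Let $m$ be the number of gadget features tested on the path, and let $X$ be the noise pattern given by Lemma~\ref{L:adversary}. By part (a) of that lemma, $e=e(i,X,Y)$ follows the path. Hence every negative example differs from $e$ on a feature tested on the path. The padded examples show that all of $P_i$ is tested. The blank example $H_0(X)$ shows that some feature of $\{u_i\}\cup Y$ is tested.

Note that $d-2(i-1)=|P_i|+L+2$. If $m\ge L+2$, then we have already found more than this many features of $F_i$. So let $m\le L+1$. By part (b), the twin of $e$ agrees with $e$ on all tested gadget features. Hence the path tests some $z\in Z_i\setminus Y$ with $\sigma(z)\in\tau_L(X,1)$, and then $m\ge L$ by part (c). This gives $|P_i|+1+1+L$ features of $F_i$, and in the case of equality there are no others.
\end{proof}

We prove the following statement by induction on $i=0,\ldots,K$.
\begin{quote}
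There are a valid sequence $z_1,\ldots,z_i$ and an initial segment $\rho_i$ of the nodes of $\pi(\emptyset)$ such that $\rho_i$ tests $z_1,u_1,\ldots,z_i,u_i$, but no feature of $Z_j\cup\{u_j\}$ with $j>i$.
\end{quote}
For $i=0$, take the empty segment. Let $i\ge1$. Every path $\pi(\{u_i\}\cup Y)$ as in Claim~\ref{C:tight} begins with $\rho_{i-1}$. It therefore tests the $2(i-1)$ features $z_1,u_1,\ldots,z_{i-1},u_{i-1}$, which lie outside $F_i$. As the depth is at most $d$, equality holds in Claim~\ref{C:tight}, and the path tests no other feature outside $F_i$.

First, take $Y=\emptyset$. The path $\pi=\pi(\{u_i\})$ tests $u_i$ and exactly one feature of $Z_i$, which we call $z_i$.

Next, take $Y=\{z_i\}$. The path $\pi'=\pi(\{u_i,z_i\})$ coincides with $\pi$ up to and including the test of $z_i$. It tests exactly one of $u_i$ and $z_i$, so it does not test $u_i$. Consequently, $z_i$ is tested before $u_i$ on $\pi$.

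Let $\rho_i$ be the initial segment of $\pi$ that ends with the test of $u_i$. It is also an initial segment of $\pi(\emptyset)$, and it contains $\rho_{i-1}$ and the test of $z_i$. Being part of $\pi$, it tests no feature of $Z_j\cup\{u_j\}$ with $j>i$.

It remains to check validity. Let $z'\in\mathrm{req}(z_i)$, say $z'\in Z_j$ with $j<i$. Since $j<K$, we can pick $p\in P_j$. Let $e(i,X,\{z_i\})$ be a positive example that follows $\pi'$. It differs from the link example $H_0(X)\cup\{z_i,z',p\}$ only on $u_i$, $p$, and $z'$, so $\pi'$ tests one of these three features. It does not test $u_i$, and outside $F_i$ it tests only $z_1,u_1,\ldots,z_{i-1},u_{i-1}$. As $p$ and $z'$ lie outside $F_i$, we conclude that $z'=z_j$. This completes the induction.
\end{proof}

\Depth*
\begin{proof}
Suppose that \DTD with $D_{max}=2$ can be solved in time $(2\dm)^{c2^d/d^2}\|E\|^{c}$ for a constant $c$. By Lemmas~\ref{L:forward} and~\ref{L:backward}, running this algorithm on $(E,d)$ decides $(G,k)$. By Observation~\ref{O:instance}, $\|E\|^c$ is polynomial in the size of $(G,k)$. Since $d=L+2K$, the logarithm of the other factor is at most
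\[
\frac{c\cdot4^K2^L}{L^2}\cdot\gamma L\log(L+1)=2^L\cdot\frac{c\gamma4^K\log(L+1)}{L}.
\]
If $c\gamma4^K\log(L+1)\le L$, then that factor is at most $2^{2^L}\le n^4$. Otherwise, $L$ is bounded by a computable function of $k$, and hence so is the factor. Thus \Clique is \FPT in $k$, and $\mathsf{FPT}=\mathrm{W}[1]$ by Proposition~\ref{P:clique}.
\end{proof}

\section{Conclusion}

Minimizing the number of outliers of a small decision tree is W[1]-hard even with few features and $\dm\le3$. Nevertheless, the minimum can be approximated within any factor $1+\eps$ in almost linear time for fixed $s$, $\dm$, and $\eps$. Under \ETH, the exponent $\Oh(s)$ of our scheme is optimal. For depth, the exponent is optimal up to a factor polynomial in $d$, unless $\mathsf{FPT}=\mathrm{W}[1]$.

Theorem~\ref{th:depth} concerns the joint dependence on $d$ and $\dm$, and does not single out $\eps$. Under \ETH, Theorem~\ref{th:hard} only rules out an exponent $o(d)$ for $1/\eps$, whereas our scheme has the exponent $\Oh(2^d)$.

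\begin{question}
Can the least number of outliers of a \DT of depth at most $d$ be approximated within $1+\eps$ in time $g(d,\dm)\cdot(1/\eps)^{\Oh(d)}\cdot\|E\|^{\Oh(1)}$ for a computable function $g$?
\end{question}

In the instances of Section~\ref{S:depth}, $\dm$ is at most $2^{\Oh(d\log d)}$, but it is not constant. This leaves the following case open.

\begin{question}
Can \DTD be solved in time $2^{d^{\Oh(1)}}\cdot\|E\|^{\Oh(1)}$ for every fixed value of $\dm$, over arbitrary domains?
\end{question}

\end{document}
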